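\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}
\newtheorem{exa}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\sP}{\mathsf P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Discrete-Time Backward Stochastic LQ Control with Several Partially Informed Controllers: The Sharp Growth Exponent of Optimal Linear Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the discrete-time backward stochastic linear quadratic (BSLQ) problem when the input is shared among $p$ controllers with different information. The coefficients are deterministic, and indefinite weights, cross terms and nonhomogeneous terms are allowed. Uniform convexity is equivalent to regular solvability of an operator Riccati equation, which gives the optimal control and the value. For one fully informed controller, this corrects the formulas of Hu, Meng and Tang.

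The main result concerns exogenous signals that are independent over time, such that each controller's estimate of the noise is a fixed linear function of the noise. The signals need not be nested. The $p$ matrices of these estimates generate a semigroup. Let $h$ be the Hilbert function and $\kappa$ the dimension of its Zariski closure. For uniformly convex problems whose data are generated by a linear forward equation, the Riccati solution at time $k$ reduces to $h(k)$ matrices, and linear filters of order $O(N^\kappa)$ produce the optimal control over the horizon $N$. For every such information structure, the exponent $\kappa$ is sharp among linear filters. When the estimates have rank at most $r$, the largest exponent is $r$ for two controllers and $r^2$ for three or more.
\end{abstract}

\section{Introduction}

In a backward control problem the terminal state is prescribed, and the controller influences the states and costs that precede it. \citet{LZ} solved the continuous-time BSLQ problem with definite weights by means of Riccati equations. \citet{SW} treated random coefficients. \citet{SWuX} allowed indefinite weights under uniform convexity, and \citet{SWeX} added nonhomogeneous terms.

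A prescribed liability is often managed by several decision makers, each of whom sees only part of the noise. For a single partially informed controller, the continuous-time problem was solved by \citet{WWY} and, with indefinite weights, by \citet{LYY}. Two players with different information appear in \citet{WXX} for backward systems and in \citet{ShWX} for forward systems. In those models the players observe selected coordinates of a Brownian motion, so their conditional expectations commute. With imperfectly correlated signals this fails. A controller must then estimate the estimates of the others, to all orders.

In discrete time, \citet{HMT} consider one fully informed controller, scalar noise and definite weights. Their main results (Theorems 3 and 4 there) assert that one matrix Riccati equation and one backward equation determine the optimal feedback and the value. They also describe a 2025 paper of Zhang, Liu, Xu and Zhang on the homogeneous problem under partial information.

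We ask what replaces that single Riccati equation when there are several controllers with correlated signals, and how large the replacement has to be. The relation to earlier work is as follows.
\begin{enumerate}
\item The problem of \citet{HMT} is a special case of ours. Their Riccati equation lacks a noise term, and their value formula fails in a two-period example (Example~\ref{ex:1}). Corollary~\ref{cor:full} gives the correct statement.
\item The continuous-time papers above correspond to commuting information. Here the conditional expectations need not commute, and the number of controllers is arbitrary.
\end{enumerate}

The contributions are the following. All coefficients and weights are deterministic.
\begin{enumerate}
\item For arbitrary exogenous information and indefinite weights, an operator Riccati equation characterizes unique solvability for all data and gives the optimal control and the value (Theorems~\ref{thm:ric} and~\ref{thm:val}).
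\item Suppose that the signals are independent over time and that controller $i$ estimates the noise $\omega_k\in\R^d$ by $\Pi_i\omega_k$. Let $h(k)\asymp k^\kappa$ be the Hilbert function of the semigroup generated by $\Pi_1,\dots,\Pi_p$. For uniformly convex problems with linearly generated data, the relevant part of the Riccati operator has size $n(d+1)^k$, where $n$ is the state dimension. We show that it is determined by $h(k)$ matrices of size $n\times n$, and that each controller needs a linear filter of order only $O(N^\kappa)$ (Theorem~\ref{thm:up}). For \emph{every} such information structure, we prove matching worst-case lower bounds (Theorem~\ref{thm:low}). These two theorems are the main result.
\item We compute $\kappa$ for two controllers and find its largest value for three or more (Proposition~\ref{pro:exp}). For fixed $d$, the problems in item 2 are solved with polynomially many arithmetic operations (Proposition~\ref{pro:alg}). We also show that linearity and time invariance of the estimates cannot be dropped (Proposition~\ref{pro:nec} and Example~\ref{ex:2}).
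\end{enumerate}

Several tools are borrowed. Item 1 uses standard arguments: a change of cost functional as in \citet{SWuX} and \citet{HMT}, and the link between positivity of a quadratic form and a Riccati recursion, as in \citet{HSK}. Stationarity conditions for teams go back to \citet{Rad}, and tensor products of conditional expectations appear in \citet{Wit}. The algebras of Section~5 are subalgebras of Schur algebras \citep{Gre}. We compute in them through the regular $*$-representation \citep{KPS}. Bounding the order of a realization by a Hankel rank is classical \citep{Fli}.

Section 2 states the problem, and Section 3 gives its Hilbert space form. Section 4 derives the Riccati equation, the optimal control and the value. Section 5 proves the main result. Section 6 contains examples, and Section 7 concludes.

We use the following notation. Put $\mathcal T=\{0,\dots,N-1\}$. For a self-adjoint operator, $M\gg0$ means $M\ge\delta I$ for some $\delta>0$. Let $\mathcal F_{-1}\subset\dots\subset\mathcal F_{N-1}$ be a filtration with $\mathcal F_{-1}$ trivial, and write $\E_k=\E[\,\cdot\mid\mathcal F_k]$. The noise $\omega_k=(\omega_k^1,\dots,\omega_k^d)^\top$ is $\mathcal F_k$-measurable, with
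\[
\E_{k-1}[\omega_k]=0,\qquad \E_{k-1}[\omega_k\omega_k^\top]=I_d .
\]
Set $\omega_k^0=1$ and $\mathcal H_k=L^2(\mathcal F_{k-1})$. The symbols $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ denote the $L^2$ inner product and norm, so they include the expectation. For a vector $y$ with entries in $\mathcal H_{k+1}$, define
\[
D_ky=\big(\E_{k-1}[\omega_k^ly]\big)_{l=0}^d .
\]
Then $D_k^*z=\sum_{l=0}^d\omega_k^lz^l$ and $D_kD_k^*=I$. In particular, $\|D_k\|=1$.

\section{Problem Statement}

The state equation is
\begin{equation}\label{eq:state}
y_k=F_kz_k+B_ku_k+q_k,\qquad z_k=D_ky_{k+1}\quad(k\in\mathcal T),\qquad y_N=\xi,
\end{equation}
where $F_k=(A_k,C_k^1,\dots,C_k^d)$. Thus $F_kz_k=A_k\E_{k-1}[y_{k+1}]+\sum_{l\ge1}C_k^l\E_{k-1}[\omega_k^ly_{k+1}]$. The cost is
\begin{equation}\label{eq:cost}
\begin{aligned}
\mathcal J(u)=\frac12\Big\{\ip{G_0y_0}{y_0}+\sum_{k\in\mathcal T}\big[&\ip{Q_kz_k}{z_k}+2\ip{S_kz_k}{u_k}+\ip{R_ku_k}{u_k}\\
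&+2\ip{\eta_k}{z_k}+2\ip{\rho_k}{u_k}\big]\Big\}.
\end{aligned}
\end{equation}
The input is $u_k=(u_k^1,\dots,u_k^p)\in\R^m$, with $u_k^i\in\R^{m_i}$. At time $k$, controller $i$ knows a given $\sigma$-field $\mathcal G^i_{k-1}\subset\mathcal F_{k-1}$. The admissible controls form the space
\[
\mathcal U=\bigoplus_{k\in\mathcal T}\mathcal U_k,\qquad \mathcal U_k=\bigoplus_{i=1}^pL^2(\mathcal G_{k-1}^i;\R^{m_i}).
\]
Let $\sP_k$ be the orthogonal projection of $\mathcal H_k^m$ onto $\mathcal U_k$. The following assumption holds throughout.

\begin{ass}\label{a:1}
The matrices $F_k,B_k,G_0,Q_k,S_k,R_k$ are deterministic, and $G_0,Q_k,R_k$ are symmetric. The \emph{data} satisfy $\xi\in\mathcal H_N^n$, $q_k\in\mathcal H_k^n$, $\eta_k\in\mathcal H_k^{(d+1)n}$ and $\rho_k\in\mathcal H_k^m$.
\end{ass}

\noindent\textbf{Problem (BSLQ).} Find $u^*\in\mathcal U$ with $\mathcal J(u^*)=V:=\inf_{u\in\mathcal U}\mathcal J(u)$.

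\medskip
We call the weights \emph{standard} if
\begin{equation}\label{eq:std}
G_0\ge0,\qquad R_k>0,\qquad Q_k-S_k^\top R_k^{-1}S_k\ge0\quad(k\in\mathcal T).
\end{equation}
In \citet{HMT}, $d=p=1$, $\mathcal G_k^1=\mathcal F_k$, the weights are standard, and the cost involves only the first block of $z_k$.

The next two assumptions are not used before Section 5.

\begin{ass}\label{a:2}
There are independent random elements $\zeta_k$ with $\mathcal F_k=\sigma(\zeta_0,\dots,\zeta_k)$. The noise $\omega_k$ and the signals $\theta_k^1,\dots,\theta_k^p$ are functions of $\zeta_k$, and $\mathcal G_k^i=\sigma(\theta_0^i,\dots,\theta_k^i)$. Moreover,
\begin{equation}\label{eq:reg}
\hat\omega_k^i:=\E[\omega_k\mid\theta_k^i]=\Pi_i\omega_k
\end{equation}
for deterministic matrices $\Pi_i$ that do not depend on $k$.
\end{ass}

Each $\Pi_i$ is an orthogonal projection, since it represents a conditional expectation in an orthonormal basis of an invariant subspace. The basic example is $\omega_k\sim N(0,I_d)$ and $\theta_k^i=\Pi_i\omega_k$, with arbitrary orthogonal projections $\Pi_i$.

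\begin{rmk}\label{r:append}
Suppose that Assumption~\ref{a:2} holds except possibly for \eqref{eq:reg}, and that the tuples $(\omega_k,\theta_k^1,\dots,\theta_k^p)$ are identically distributed. Let $\mathcal V$ be the smallest linear space that contains $\omega_0^1,\dots,\omega_0^d$ and is invariant under every $\E[\,\cdot\mid\theta_0^i]$. If $\dim\mathcal V<\infty$, complete the noise to an orthonormal basis of $\mathcal V$, in the same way at each time, and give the new components zero coefficients. The problem is unchanged, and \eqref{eq:reg} now holds. This applies when the signals take finitely many values, and when the noise and the signals form a Gaussian vector.
\end{rmk}

\begin{ass}\label{a:3}
There is a process $s_{k+1}=\sum_{l=0}^d\omega_k^lE_k^ls_k$, with deterministic $s_0\in\R^\nu$ and deterministic matrices $E_k^l$, such that $\xi$ is a deterministic linear function of $s_N$, and $q_k,\eta_k,\rho_k$ are deterministic linear functions of $s_k$.
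\end{ass}

Deterministic data satisfy Assumption~\ref{a:3} with $\nu=1$.

A \emph{linear filter of order $b$} for the control $u^i$ is a representation
\begin{equation}\label{eq:filter}
\pi_{k+1}=M_k(\theta_k^i)\pi_k,\qquad u_k^i=K_k\pi_k,
\end{equation}
with deterministic $\pi_0\in\R^b$, deterministic gains $K_k$, and measurable matrix functions $M_k$. The feedback of the adjoint state in the classical BSLQ problem has this form.

Let $\mathcal S$ be the set of all nonempty products of $\Pi_1,\dots,\Pi_p$, and let $\mathcal S_i$ consist of the products with leftmost factor $\Pi_i$. Define
\[
h(k)=\dim\{f|_{\mathcal S}: f\text{ is a polynomial of degree at most }k\text{ on }\R^{d\times d}\},
\]
and define $h_i(k)$ in the same way with $\mathcal S_i$. These functions are nondecreasing, $h_i\le h\le\sum_jh_j$, and $h(k)\le\binom{k+d^2}{k}$. By Hilbert's theorem, $h(k)$ is a polynomial for large $k$, and its degree $\kappa$ is the dimension of the Zariski closure of $\mathcal S$ \citep[Chapter 9]{CLO}.

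\section{Hilbert Space Form of the Cost Functional}

The recursion \eqref{eq:state} determines $y_k\in\mathcal H_k^n$ as a bounded linear function of $(\xi,q,u)$. Hence
\[
\mathcal J(u)=\tfrac12\ip{\mathcal Au}{u}+\ip{\mathbf a}{u}+\mathcal J(0),
\]
where $\mathcal A$ is bounded, self-adjoint and independent of the data. The problem is \emph{uniformly convex} if $\mathcal A\gg0$.

\begin{lem}
Problem (BSLQ) has a unique optimal control for all data if and only if it is uniformly convex.
\end{lem}
\begin{proof}
A control is optimal exactly when $\mathcal A\ge0$ and $\mathcal Au=-\mathbf a$. Taking $\xi=q=\eta=0$ gives $\mathbf a_k=\sP_k\rho_k$, so $\mathbf a$ ranges over $\mathcal U$. A nonnegative bounded operator is bijective exactly when it is uniformly positive.
\end{proof}

\begin{lem}\label{l:op}
Let $M\gg0$, $W=W^*$ and $L$ be bounded operators, and put $\Sigma=LM^{-1}L^*$. Then $M+L^*WL\gg0$ if and only if $I+\Sigma^{1/2}W\Sigma^{1/2}\gg0$. In that case $I+W\Sigma$ is invertible and
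\[
L(M+L^*WL)^{-1}L^*=\Sigma(I+W\Sigma)^{-1}.
\]
\end{lem}
\begin{proof}
Put $U=LM^{-1/2}$, so that $\Sigma=UU^*$. The operators $U^*WU$, $W\Sigma$ and $\Sigma^{1/2}W\Sigma^{1/2}$ have the same nonzero spectrum, and the first and last are self-adjoint. This gives the equivalence and the invertibility. The formula follows from $U^*(I+W\Sigma)=(I+U^*WU)U^*$.
\end{proof}

\section{Hamiltonian System and Operator Riccati Equation}

\subsection{An Equivalent Problem}

Fix numbers $\lambda_0,\dots,\lambda_N\ge0$ and put
\begin{gather*}
\bar G=G_0-\lambda_0I,\qquad \hat Q_k=Q_k+\lambda_kF_k^\top F_k,\qquad \hat S_k=S_k+\lambda_kB_k^\top F_k,\\
\hat R_k=R_k+\lambda_kB_k^\top B_k,\qquad \hat\eta_k=\eta_k+\lambda_kF_k^\top q_k,\qquad \hat\rho_k=\rho_k+\lambda_kB_k^\top q_k .
\end{gather*}
Telescoping $\lambda_k\|y_k\|^2$ and using \eqref{eq:state} gives
\begin{equation}\label{eq:shift}
\begin{aligned}
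2\mathcal J=\ip{\bar Gy_0}{y_0}+\lambda_N\|\xi\|^2+\sum_k\big[&\ip{\hat Q_kz_k}{z_k}-\lambda_{k+1}\|y_{k+1}\|^2+2\ip{\hat\eta_k}{z_k}\\
&+2\ip{\hat S_kz_k+\hat\rho_k}{u_k}+\ip{\hat R_ku_k}{u_k}+\lambda_k\|q_k\|^2\big].
\end{aligned}
\end{equation}
Suppose that $\hat R_k>0$ for all $k$, and define
\[
\Gamma_k=(\sP_k\hat R_k\sP_k+I-\sP_k)^{-1}\sP_k .
\]
This operator is nonnegative and has range $\mathcal U_k$. It satisfies $\sP_k\hat R_k\Gamma_k=\sP_k$ and $\Gamma_k\hat R_k\Gamma_k=\Gamma_k$. Introduce the new control
\[
v_k=u_k+\Gamma_k(\hat S_kz_k+\hat\rho_k).
\]
Since $z_k$ depends only on $u_{k+1},\dots,u_{N-1}$, the map $u\mapsto v$ is a triangular affine homeomorphism of $\mathcal U$. Completing the square in \eqref{eq:shift} yields
\begin{gather}
y_k=\bar A_ky_{k+1}+B_kv_k+\bar q_k,\qquad y_N=\xi,\label{eq:state2}\\
2\mathcal J=c+\ip{\bar Gy_0}{y_0}+\sum_k\big[\ip{\bar Q_ky_{k+1}+2\bar\eta_k}{y_{k+1}}+\ip{\hat R_kv_k}{v_k}\big],\label{eq:cost2}
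\end{gather}
where
\begin{gather*}
\bar A_k=(F_k-B_k\Gamma_k\hat S_k)D_k,\qquad
\bar Q_k=D_k^*(\hat Q_k-\hat S_k^\top\Gamma_k\hat S_k)D_k-\lambda_{k+1}I,\\
\bar q_k=q_k-B_k\Gamma_k\hat\rho_k,\qquad
\bar\eta_k=D_k^*(\hat\eta_k-\hat S_k^\top\Gamma_k\hat\rho_k),\\
c=\lambda_N\|\xi\|^2+\sum_k\big[\lambda_k\|q_k\|^2-\ip{\Gamma_k\hat\rho_k}{\hat\rho_k}\big].
\end{gather*}

\subsection{Solvability of the Riccati Equation}

Put $\bar Q_{-1}=\bar G$ and $\Theta_k=I+\bar Q_k\Sigma_{k+1}$. The Riccati equation, for bounded operators $\Sigma_k$ on $\mathcal H_k^n$, is
\begin{equation}\label{eq:ric}
\Sigma_k=\bar A_k\Sigma_{k+1}\Theta_k^{-1}\bar A_k^*+B_k\Gamma_kB_k^\top\quad(k\in\mathcal T),\qquad\Sigma_N=0 .
\end{equation}
A solution is \emph{regular} if all $\hat R_k>0$, all $\Sigma_k\ge0$, and
\begin{equation}\label{eq:regular}
I+\Sigma_{k+1}^{1/2}\bar Q_k\Sigma_{k+1}^{1/2}\gg0,\qquad k=-1,0,\dots,N-1 .
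\end{equation}
For given $\lambda$ there is at most one solution, because \eqref{eq:ric} is a recursion.

\begin{thm}\label{thm:ric}
If \eqref{eq:ric} has a regular solution for some $\lambda$, the problem is uniformly convex. Conversely, if the problem is uniformly convex, a regular solution exists whenever
\begin{equation}\label{eq:lambda}
\lambda_0I\ge G_0,\qquad\lambda_{k+1}I\ge Q_k+\lambda_kF_k^\top F_k\quad(k\in\mathcal T).
\end{equation}
For standard weights, a regular solution exists with $\lambda=0$.
\end{thm}
\begin{proof}
Take zero data, and suppose first that all $\hat R_k>0$. Let $\mathcal L_k$ map $(v_k,\dots,v_{N-1})$ to $y_k$. Let $\mathcal M_k$ be the operator of the quadratic form given by the summands of \eqref{eq:cost2} with index at least $k$. Then
\begin{equation}\label{eq:ML}
\mathcal M_k=(\sP_k\hat R_k|_{\mathcal U_k})\oplus(\mathcal M_{k+1}+\mathcal L_{k+1}^*\bar Q_k\mathcal L_{k+1}),\qquad
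\mathcal L_k=(B_k|_{\mathcal U_k},\ \bar A_k\mathcal L_{k+1}).
\end{equation}
Uniform convexity means $\mathcal M_0+\mathcal L_0^*\bar G\mathcal L_0\gg0$.

Suppose that $\mathcal M_{k+1}\gg0$ and $\Sigma_{k+1}=\mathcal L_{k+1}\mathcal M_{k+1}^{-1}\mathcal L_{k+1}^*$. This is trivially true for $k=N-1$. By Lemma~\ref{l:op} and \eqref{eq:ML}, $\mathcal M_k\gg0$ if and only if \eqref{eq:regular} holds at $k$. In that case, $\mathcal L_k\mathcal M_k^{-1}\mathcal L_k^*$ equals the right side of \eqref{eq:ric}. We apply this inductively and then use Lemma~\ref{l:op} with $W=\bar G$. It follows that a regular solution exists exactly when all $\mathcal M_k\gg0$ and the problem is uniformly convex. This proves the first assertion.

Now assume uniform convexity and \eqref{eq:lambda}. Then $\bar G\le0$ and $\ip{\hat Q_jz_j}{z_j}\le\lambda_{j+1}\|y_{j+1}\|^2$ for all $j$. Let $u_k=e\ne0$ be deterministic and let the other inputs vanish. Then $z_k=0$, and \eqref{eq:shift} gives $0<2\mathcal J\le e^\top\hat R_ke$. Hence $\hat R_k>0$. Since $\bar G\le0$, we have $\mathcal M_0\gg0$. Since $\bar Q_k\le0$, \eqref{eq:ML} shows that $\mathcal M_k\gg0$ implies $\mathcal M_{k+1}\gg0$. So a regular solution exists.

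Finally, let the weights be standard and $\lambda=0$. From
\[
\ip{\Gamma_kf}{f}=\sup_{u\in\mathcal U_k}\big(2\ip{f}{u}-\ip{R_ku}{u}\big)\le\ip{R_k^{-1}f}{f}
\]
we get $\bar Q_k\ge0$. Together with $\bar G\ge0$ and \eqref{eq:ML}, this gives all the required positivity.
\end{proof}

\subsection{Optimal Control and Value Function}

Given a regular solution, put $\Lambda_k=\Sigma_{k+1}\Theta_k^{-1}$. This operator is self-adjoint by Lemma~\ref{l:op}. Define
\begin{align}
\varphi_N&=\xi,& g_k&=\bar Q_k\varphi_{k+1}+\bar\eta_k,\qquad \varphi_k=\bar A_k(\varphi_{k+1}-\Lambda_kg_k)+\bar q_k,\label{eq:phi}\\
x_0&=\Theta_{-1}^{-1}\bar G\varphi_0,& x_{k+1}&=\Theta_k^{-1}(\bar A_k^*x_k+g_k).\label{eq:x}
\end{align}

\begin{thm}\label{thm:val}
Let $\Sigma$ be a regular solution of \eqref{eq:ric}. The optimal state and the unique optimal control are
\begin{equation}\label{eq:opt}
y_k^*=\varphi_k-\Sigma_kx_k,\qquad u_k^*=-\Gamma_k\big(B_k^\top x_k+\hat S_kD_ky_{k+1}^*+\hat\rho_k\big),
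\end{equation}
and
\begin{equation}\label{eq:value}
2V=c+\ip{\Theta_{-1}^{-1}\bar G\varphi_0}{\varphi_0}+\sum_k\big[\ip{\bar Q_k\varphi_{k+1}+2\bar\eta_k}{\varphi_{k+1}}-\ip{\Lambda_kg_k}{g_k}\big].
\end{equation}
\end{thm}
\begin{proof}
Put $y_k=\varphi_k-\Sigma_kx_k$, $v_k=-\Gamma_kB_k^\top x_k$ and $a_k=\bar A_k^*x_k$. By \eqref{eq:x},
\[
e_k:=y_{k+1}-\varphi_{k+1}=-\Lambda_k(a_k+g_k).
\]
With \eqref{eq:ric} and \eqref{eq:phi}, this shows that $(y,v)$ satisfies \eqref{eq:state2}. The definitions of $x$ and $v$ give the rest of the Hamiltonian system:
\[
x_0=\bar Gy_0,\qquad x_{k+1}=\bar A_k^*x_k+\bar Q_ky_{k+1}+\bar\eta_k,\qquad \sP_k(B_k^\top x_k+\hat R_kv_k)=0 .
\]
Let $v'\in\mathcal U$, and let $y'$ be its state for zero data. Telescoping $\ip{x_k}{y_k'}$ shows that the derivative of $\mathcal J$ at $v$ in the direction $v'$ is $\sum_k\ip{B_k^\top x_k+\hat R_kv_k}{v_k'}=0$. By uniform convexity, $v$ is the unique minimizer. This proves \eqref{eq:opt}.

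For the value, we use the identities
\begin{align*}
\ip{\Sigma_kx_k}{x_k}&=\ip{\Lambda_ka_k}{a_k}+\ip{\hat R_kv_k}{v_k},\\
\ip{\Sigma_{k+1}x_{k+1}}{x_{k+1}}+\ip{\bar Q_ke_k}{e_k}&=\ip{\Lambda_k(a_k+g_k)}{a_k+g_k},\\
\ip{\bar Q_ky_{k+1}+2\bar\eta_k}{y_{k+1}}&=\ip{\bar Q_k\varphi_{k+1}+2\bar\eta_k}{\varphi_{k+1}}+\ip{\bar Q_ke_k}{e_k}+2\ip{g_k}{e_k}.
\end{align*}
They show that the $k$th summand of \eqref{eq:cost2} equals the $k$th summand of \eqref{eq:value} plus $\ip{\Sigma_kx_k}{x_k}-\ip{\Sigma_{k+1}x_{k+1}}{x_{k+1}}$. Sum over $k$ and use $\ip{\bar Gy_0}{y_0}+\ip{\Sigma_0x_0}{x_0}=\ip{x_0}{\varphi_0}$.
\end{proof}

\begin{cor}\label{cor:full}
Let $d=p=1$ and $\mathcal G_k^1=\mathcal F_k$. Let the weights be standard, with $Q_k=\diag(Q_k^\circ,0)$ and $S_k=(S_k^\circ,0)$. Put $\tilde A_k=A_k-B_kR_k^{-1}S_k^\circ$ and $\tilde Q_k=Q_k^\circ-(S_k^\circ)^\top R_k^{-1}S_k^\circ$. Then Theorem~\ref{thm:val} holds with $\lambda=0$, $\Gamma_k=R_k^{-1}$, and the deterministic matrices
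\begin{equation}\label{eq:full}
\Sigma_k=\tilde A_k\Sigma_{k+1}(I+\tilde Q_k\Sigma_{k+1})^{-1}\tilde A_k^\top+C_k^1\Sigma_{k+1}(C_k^1)^\top+B_kR_k^{-1}B_k^\top,\qquad\Sigma_N=0 .
\end{equation}
\end{cor}
\begin{proof}
Here $\bar A_k=(\tilde A_k,C_k^1)D_k$. If $\Sigma_{k+1}$ is a deterministic matrix, then $\Theta_kD_k^*=D_k^*\diag(I+\tilde Q_k\Sigma_{k+1},I)$. Substitute this in \eqref{eq:ric} and use $D_kD_k^*=I$.
\end{proof}

\section{Size of the Riccati Equation and Order of the Optimal Feedback}

\subsection{Finite-Dimensional Feedback Representation}

Let Assumption~\ref{a:2} hold. The products $\omega_0^{l_0}\cdots\omega_{k-1}^{l_{k-1}}$, $0\le l_j\le d$, are orthonormal. We denote their span by $\mathcal K_k\subset\mathcal H_k$ and identify it with $(\R^{d+1})^{\otimes k}$. For $X\in\R^{d\times d}$, define an operator on $\mathcal K_k$ by
\[
[X]_k=(1\oplus X)^{\otimes k},
\]
and put
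\[
\mathfrak a_k=\spn\{[X]_k:X\in\mathcal S\},\qquad\mathfrak b_k=\mathfrak a_k+\R I .
\]
An operator is \emph{of class $k$} if it is a rectangular matrix with entries in $\mathfrak b_k$. The map $D_k$ is unitary from $\mathcal K_{k+1}$ onto $\mathcal K_k^{d+1}$. For a matrix $Y$ of operators on $\mathcal K_{k+1}$ we write $Y^\flat=D_kYD_k^*$. This operation respects products and inverses.

\begin{lem}\label{l:alg}
\begin{enumerate}
\item[(i)] $\E[\,\cdot\mid\mathcal G_{k-1}^i]$ preserves $\mathcal K_k$ and acts there as $[\Pi_i]_k$.
\item[(ii)] Class $k$ is closed under sums, products, adjoints and inverses, and $\mathfrak a_k$ is an ideal of $\mathfrak b_k$.
\item[(iii)] If $Y$ has entries in $\mathfrak a_{k+1}$, then $Y^\flat$ has entries in $\mathfrak a_k$. The same holds with $\mathfrak b$ in place of $\mathfrak a$.
\item[(iv)] $\dim\mathfrak a_k=h(k)$ and $\dim\spn\{[X]_k:X\in\mathcal S_i\}=h_i(k)$.
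\end{enumerate}
\end{lem}
\begin{proof}
By independence, $\E[\prod_{j<k}\omega_j^{l_j}\mid\mathcal G^i_{k-1}]=\prod_{j<k}\E[\omega_j^{l_j}\mid\theta_j^i]$. This gives (i). Next,
\begin{equation}\label{eq:rules}
[X]_k[Y]_k=[XY]_k,\qquad[X]_k^*=[X^\top]_k,\qquad[X]_{k+1}^\flat=(1\oplus X)\otimes[X]_k .
\end{equation}
The set $\mathcal S$ is closed under products and transposition. In finite dimensions, the inverse of an invertible operator is a polynomial in that operator. This proves (ii) and (iii).

Apart from zeros, the entries of $[X]_k$ are exactly the monomials of degree at most $k$ in the entries of $X$. Equality of row rank and column rank, for the array of these monomials evaluated on $\mathcal S$ or $\mathcal S_i$, gives (iv).
\end{proof}

\begin{thm}\label{thm:up}
Let Assumption~\ref{a:2} hold, let the problem be uniformly convex, and let $\Sigma$ be a regular solution of \eqref{eq:ric}.
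\begin{enumerate}
\item[(i)] $\Sigma_k$ preserves $\mathcal K_k^n$, and its restriction has entries in $\mathfrak a_k$. Thus, for a basis $([X_a]_k)_a$ of $\mathfrak a_k$,
\[
\Sigma_k|_{\mathcal K_k^n}=\sum_{a=1}^{h(k)}\Sigma_{k,a}\otimes[X_a]_k,\qquad\Sigma_{k,a}\in\R^{n\times n},
\]
and \eqref{eq:ric} is a closed recursion for these matrices.
\item[(ii)] Under Assumption~\ref{a:3}, these restrictions determine the optimal control and the value. The optimal control of controller $i$ has a linear filter of order at most $(n+\nu)h_i(N)$, in which $M_k$ is an affine function of $\hat\omega_k^i$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) The operators $\sP_k$, $D_k$, $D_k^*$ and all deterministic matrices map the spaces $\mathcal K$ into one another, and so do their adjoints. They therefore intertwine the orthogonal projections onto these spaces. The same is then true of $\Gamma_k,\bar A_k,\bar Q_k$ and, by backward induction, of $\Theta_k^{-1}$ and $\Sigma_k$. From now on we restrict all operators to the spaces $\mathcal K$.

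By Lemma~\ref{l:alg}, $\sP_k$ and $\Gamma_k$ have entries in $\mathfrak a_k$. Hence
\[
\bar F_k:=F_k-B_k\Gamma_k\hat S_k\quad\text{and}\quad\bar Q_k^\flat=\hat Q_k-\hat S_k^\top\Gamma_k\hat S_k-\lambda_{k+1}I
\]
are of class $k$. Equation \eqref{eq:ric} becomes
\begin{equation}\label{eq:ricflat}
\Sigma_k=\bar F_k\Sigma_{k+1}^\flat\big(I+\bar Q_k^\flat\Sigma_{k+1}^\flat\big)^{-1}\bar F_k^*+B_k\Gamma_kB_k^\top .
\end{equation}
If $\Sigma_{k+1}$ has entries in $\mathfrak a_{k+1}$, then $\Sigma_{k+1}^\flat$ has entries in the ideal $\mathfrak a_k$, and hence so does $\Sigma_k$. Induction from $\Sigma_N=0$ proves (i).

(ii) The entries of $s_k$ lie in $\mathcal K_k$, so all vectors in \eqref{eq:phi}--\eqref{eq:value} lie in the spaces $\mathcal K$. Call $\Psi f$ a \emph{$k$-image} of $f$ if $\Psi$ is of class $k$. The vectors $D_ks_{k+1}=(E_k^ls_k)_l$, $D_k\bar\eta_k$, $\bar q_k$ and $\hat\rho_k$ are $k$-images of $s_k$.

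Suppose that $\varphi_{k+1}=\Phi s_{k+1}$ with $\Phi$ of class $k+1$, as is true for $k=N-1$. Then
\[
D_k\varphi_{k+1}=\Phi^\flat D_ks_{k+1},\qquad D_kg_k=\bar Q_k^\flat D_k\varphi_{k+1}+D_k\bar\eta_k,
\]
and $\varphi_k=\bar F_k(D_k\varphi_{k+1}-\Lambda_k^\flat D_kg_k)+\bar q_k$ are all $k$-images of $s_k$. By induction this holds for every $k$.

Put $\chi_k=(x_k,s_k)$, which has $n+\nu$ entries. We have
\[
D_kx_{k+1}=(\Theta_k^\flat)^{-1}(\bar F_k^*x_k+D_kg_k),\qquad D_ky_{k+1}^*=D_k\varphi_{k+1}-\Sigma_{k+1}^\flat D_kx_{k+1}.
\]
Together with \eqref{eq:opt}, this gives operators $\Psi_k^l$ and $\Upsilon_k^i$ of class $k$ such that
\begin{equation}\label{eq:chi}
\chi_{k+1}=\sum_{l=0}^d\omega_k^l\Psi_k^l\chi_k,\qquad u_k^{*i}=[\Pi_i]_k\Upsilon_k^i\chi_k .
\end{equation}
The factor $[\Pi_i]_k$ may be inserted because $u_k^{*i}$ is $\mathcal G^i_{k-1}$-measurable.

Let $\mathfrak r_k=\spn\{[X]_k:X\in\mathcal S_i\}$. Choose a basis $([X_{k,a}]_k)_a$ of $\mathfrak r_k$ with $X_{k,a}\in\mathcal S_i$, and set
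\[
\pi_k=\big([X_{k,a}]_k\chi_k\big)_{a=1}^{h_i(k)} .
\]
The vector $\pi_0=\chi_0$ is deterministic. Since $\mathfrak r_k\mathfrak b_k\subset\mathfrak r_k$, every vector $[X]_k\Psi\chi_k$ with $X\in\mathcal S_i$ and $\Psi$ of class $k$ is a deterministic matrix times $\pi_k$. In particular, $u_k^{*i}=K_k\pi_k$.

For $X\in\mathcal S_i$ we have $X=\Pi_iX$, so $\omega_k^\top X=(\hat\omega_k^i)^\top X$. Writing $e_l$ for the coordinate vectors, \eqref{eq:chi} gives
\[
[X]_{k+1}\chi_{k+1}=[X]_k\Psi_k^0\chi_k+\sum_{l=1}^d\big((\hat\omega_k^i)^\top Xe_l\big)\,[X]_k\Psi_k^l\chi_k .
\]
Taking $X=X_{k+1,a}$ yields \eqref{eq:filter}. We pad the vectors $\pi_k$ with zeros to the common length $(n+\nu)h_i(N)$.
\end{proof}

\subsection{Matching Lower Bounds}

The next lemma uses Assumption~\ref{a:2} without \eqref{eq:reg}.

\begin{lem}\label{l:rank}
Let $0<\tau<T\le N-1$. Let $(f_w)$ and $(f'_w)$ be countable bounded families in $L^2(\sigma(\zeta_0,\dots,\zeta_{\tau-1}))$ and $L^2(\sigma(\zeta_\tau,\dots,\zeta_{T-1}))$, respectively, with the same Gram matrix. Suppose that $u_T^i$ is a nonzero multiple of $\sum_wc_wf_wf'_w$, where $c_w>0$ and $\sum_wc_w<\infty$. Then every linear filter for $u^i$ has order at least $\dim\spn\{f_w\}$.
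\end{lem}
\begin{proof}
By \eqref{eq:filter}, $u_T^i$ is a linear combination of the $b$ entries of $\pi_\tau$, with coefficients that depend only on $\zeta_\tau,\dots,\zeta_{T-1}$. Let $\mathcal E$ be the space of square-integrable deterministic linear combinations of these entries, so $\dim\mathcal E\le b$. By independence and Fubini's theorem, almost every section of $u_T^i$ with $(\zeta_\tau,\dots,\zeta_{T-1})$ frozen lies in $\mathcal E$. Integrating these sections against a square-integrable function $f'$ of the frozen variables shows that the operator
\[
H:f'\longmapsto\sum_wc_w\ip{f'_w}{f'}f_w
\]
has range in $\mathcal E$.

Let $f$ lie in the closed span of the $f_w$ and be orthogonal to this range. Let $f'$ be the image of $f$ under the isometry $f_w\mapsto f'_w$. Then $0=\ip{Hf'}{f}=\sum_wc_w\ip{f_w}{f}^2$, so $f=0$. The range of $H$ is therefore dense in the closed span of the $f_w$, which must have dimension at most $b$.
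\end{proof}

\begin{thm}\label{thm:low}
Fix any noise and signals satisfying Assumption~\ref{a:2}.
\begin{enumerate}
\item[(i)] Let $k\in\mathcal T$. Over all problems with standard weights, $n=2$, arbitrary input dimensions and $\lambda=0$, the entries of $\Sigma_k|_{\mathcal K_k^n}$ span $\mathfrak a_k$.
\item[(ii)] Let $N>2d$. There is a problem with $n=m_1=\dots=m_p=1$, standard weights, $\xi=1$ and $q=\eta=\rho=0$, such that the orders $b_i$ of any linear filters for its optimal controls satisfy
\[
b_i\ge h_i(t),\qquad b_1+\dots+b_p\ge h(t),\qquad t=\Big\lfloor\frac{N-1}{2d}\Big\rfloor .
\]
\end{enumerate}
Consequently, for fixed $\Pi_1,\dots,\Pi_p$ and bounded $n+\nu$, the worst-case minimal total order of the filters in Theorem~\ref{thm:up}(ii) is $\Theta(N^\kappa)$.
\end{thm}
\begin{proof}
(i) Fix a word $(i_1,\dots,i_\ell)$. Take $\ell$ scalar inputs and assign the $a$th to controller $i_a$. Let $W$ be the adjacency matrix of the path $1,2,\dots,\ell$, and put $R_j=I-\varepsilon W$ with $0<\varepsilon<1/2$. Let the other weights vanish. Let $B_k$ have rows $e_1^\top$ and $e_\ell^\top$, and let $B_j=0$ for $j\ne k$. Then
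\[
\Sigma_k=B_k\Gamma_kB_k^\top,\qquad\Gamma_k=\sum_{j\ge0}\varepsilon^j\sP_k(W\sP_k)^j .
\]
The shortest walk from $1$ to $\ell$ is unique, so the $(1,2)$ entry of $\Sigma_k$ is
\[
\varepsilon^{\ell-1}[\Pi_{i_1}\cdots\Pi_{i_\ell}]_k+O(\varepsilon^\ell).
\]
The span in question is a subspace of $\mathfrak a_k$, hence closed. Divide by $\varepsilon^{\ell-1}$ and let $\varepsilon\to0$.

(ii) Put $T=2dt$ and $\varepsilon=1/(2p)$. Let $l(0),l(1),\dots$ run cyclically through $1,\dots,d$. With $\mathbf 1=(1,\dots,1)^\top\in\R^p$, take
\[
G_0=A_k=1,\qquad R_k=I-\varepsilon\mathbf 1\mathbf 1^\top,\qquad B_T=\mathbf 1^\top,\qquad C_k^{l(k)}=1\quad(k<T),
\]
and let all other coefficients vanish. The weights are standard. Writing $U=\sum_iu_T^i$, we obtain
\[
y_0=1+\ip{Z}{U},\qquad Z=\prod_{k<T}\big(1+\omega_k^{l(k)}\big).
\]
Let $P^i=\E[\,\cdot\mid\mathcal G_{T-1}^i]$. The optimal control satisfies the stationarity conditions $u_T^i=P^i(\varepsilon U-y_0Z)$. Summing over $i$ and using $\|\varepsilon\sum_iP^i\|\le1/2$ gives
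\[
\varepsilon U-y_0Z=-y_0\Big(I-\varepsilon\sum_iP^i\Big)^{-1}Z .
\]
Therefore
\begin{equation}\label{eq:words}
u_T^i=-y_0\sum_{w}\varepsilon^{\ell-1}P^{i_1}\cdots P^{i_\ell}Z,
\end{equation}
where $w=(i_1,\dots,i_\ell)$ runs over the nonempty words with $i_1=i$. The weights $\varepsilon^{\ell-1}$ are positive and sum to $2$. Also $y_0\ne0$, since otherwise $U=0$ and $y_0=1$.

Put $X_w=\Pi_{i_1}\cdots\Pi_{i_\ell}$. By Lemma~\ref{l:alg}(i), $P^{i_1}\cdots P^{i_\ell}Z=f_wf'_w$, where
\[
f_w=\prod_{0\le k<dt}\big(1+\omega_k^\top X_we_{l(k)}\big),\qquad
f'_w=\prod_{dt\le k<2dt}\big(1+\omega_k^\top X_we_{l(k)}\big).
\]
These families are bounded, because $\|X_w\|\le1$. They have the same Gram matrix, because $l(k+dt)=l(k)$.

Each column of $X_w$ occurs in exactly $t$ factors of $f_w$. Hence the coordinates of $f_w$ in the orthonormal basis of $\mathcal K_{dt}$ include every monomial of degree at most $t$ in the entries of $X_w$. As $X_w$ runs through $\mathcal S_i$, we get $\dim\spn\{f_w\}\ge h_i(t)$. Lemma~\ref{l:rank} and $\sum_ih_i\ge h$ prove (ii).

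The last assertion follows from (ii), Theorem~\ref{thm:up}(ii) and $h(k)\asymp k^\kappa$.
\end{proof}

If the noise has been enlarged as in Remark~\ref{r:append}, the problem in Theorem~\ref{thm:low}(ii) uses the added components too. When no finite enlargement exists, finite filters can fail altogether.

\begin{pro}\label{pro:nec}
In the setting of Remark~\ref{r:append}, suppose that $\dim\mathcal V=\infty$. Then there is a scalar problem with $N=3$, standard weights and deterministic data, in which the optimal control of some controller has no linear filter of finite order.
\end{pro}
\begin{proof}
For a word $w$, let $P_w$ be the corresponding product of the operators $\E[\,\cdot\mid\theta_0^j]$. For some $i$ and $l$, the functions $P_w\omega_0^l$, with $w$ beginning with $i$, span an infinite-dimensional space. Use the problem in the proof of Theorem~\ref{thm:low}(ii) with $T=2$ and $l(0)=l(1)=l$. The derivation of \eqref{eq:words} did not use \eqref{eq:reg}. Apply Lemma~\ref{l:rank} with $f_w=1+P_w\omega_0^l$ and with $f'_w$ its copy at time $1$.
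\end{proof}

\subsection{The Growth Exponent}

If the $\Pi_i$ commute, then $\mathcal S$ is finite and $\kappa=0$. For general signals we have the following result.

\begin{pro}\label{pro:exp}
\begin{enumerate}
\item[(i)] Let $p=2$. Then $\kappa$ is the dimension over $\mathbb Q$ of the span of the logarithms of the nonzero eigenvalues of $\Pi_1\Pi_2\Pi_1$.
\item[(ii)] Among families of projections of rank at most $r$, with $d$ arbitrary, the largest value of $\kappa$ is $r$ if $p=2$ and $r^2$ if $p\ge3$. Both values are attained with Gaussian signals and $d=2r$.
\end{enumerate}
\end{pro}
\begin{proof}
(i) Put $Y=\Pi_1\Pi_2\Pi_1$. Apart from finitely many matrices, $\mathcal S$ consists of the products $LY^jL'$ with $j\ge1$ and $L,L'\in\{I,\Pi_2\}$. So $h$ has the same order of growth as the Hilbert function of $\{Y^j:j\ge1\}$.

Diagonalize $Y$. The functions $j\mapsto\mu^j$, for distinct $\mu>0$, are linearly independent. The latter Hilbert function at $k$ therefore counts the distinct products of at most $k$ nonzero eigenvalues. Let $\kappa'$ be the dimension in the statement. The logarithms generate a free abelian group of rank $\kappa'$, so this count is $O(k^{\kappa'})$. Using $\kappa'$ independent logarithms shows that it is at least $\binom{k+\kappa'}{k}$.

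(ii) The bound for $p=2$ follows from (i). In general, $\mathcal S$ lies in the union of the spaces $\Pi_i\R^{d\times d}\Pi_j$, each of dimension at most $r^2$. Hence $\kappa\le r^2$.

Let $\Delta$ be the diagonal matrix of the reciprocals of the first $r$ primes. Let $O$ be an orthogonal matrix whose first column $o$ has no zero entry. For a symmetric $r\times r$ matrix $0\le W\le I$, let $\Pi(W)$ project $\R^{2r}$ onto the range of the isometry $\binom{W^{1/2}}{(I-W)^{1/2}}$. Take
\[
\Pi_1=\Pi(I),\qquad\Pi_2=\Pi(\Delta),\qquad\Pi_3=\Pi(O\Delta O^\top).
\]
Then $\Pi_1\Pi_2\Pi_1=\Delta\oplus0$ and $\Pi_1\Pi_3\Pi_1=O\Delta O^\top\oplus0$. By (i), the first two projections give $\kappa=r$.

Let $\mathcal Z$ be the Zariski closure of the semigroup generated by $\Delta$ and $O\Delta O^\top$. It remains to show that $\mathcal Z=\R^{r\times r}$. The set $\mathcal Z$ is a semigroup, because left and right multiplications are Zariski continuous. Distinct monomials in the diagonal entries of $\Delta$ have distinct values. So no nonzero polynomial on the diagonal matrices vanishes at every $\Delta^j$. Thus $\mathcal Z$ contains every diagonal matrix $\Xi$, and likewise every $O\Xi O^\top$.

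It follows that $I+\alpha W\in\mathcal Z$ for all real $\alpha$ whenever $W$ is diagonal, or $W=\Xi oo^\top\Xi^{-1}$ with $\Xi$ diagonal and invertible. These matrices $W$ span $\R^{r\times r}$, because $o_ao_b\ne0$ and the functions $\Xi_{aa}/\Xi_{bb}$, $a\ne b$, are linearly independent. Choose a basis $W_1,\dots,W_{r^2}$ among them. The map $(\alpha_j)\mapsto\prod_j(I+\alpha_jW_j)$ takes values in $\mathcal Z$ and has an invertible differential at $0$. So $\mathcal Z$ has an interior point, and therefore $\mathcal Z=\R^{r\times r}$. For $p>3$, repeat one of the projections.
\end{proof}

\subsection{Computation and a Finite Test for Uniform Convexity}

We count arithmetic operations and exact comparisons of real numbers. Recall that $h(k)\le\binom{k+d^2}{k}$, so the bounds below are polynomial for fixed $d$.

\begin{pro}\label{pro:alg}
Let Assumption~\ref{a:2} hold.
\begin{enumerate}
\item[(i)] For a uniformly convex problem satisfying Assumption~\ref{a:3}, the filters of Theorem~\ref{thm:up} and the value can be computed with a number of operations polynomial in $N,n,m,\nu,d,p$ and $h(N)$.
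\item[(ii)] Suppose either that (F) every function of each $\theta_k^i$ is affine in $\omega_k$, or that (G) $\zeta_k=\omega_k\sim N(0,I_d)$ and $\theta_k^i=\Pi_i\omega_k$. Then uniform convexity on all of $\mathcal U$ can be decided with a number of operations polynomial in $N,n,m,d,p$ and $h(2N)$.
\end{enumerate}
\end{pro}

In the setting of Remark~\ref{r:append}, finite-valued signals satisfy (F) after the noise is enlarged.

\begin{proof}
(i) We have $\tr([X]_k^*[Y]_k)=(1+\tr X^\top Y)^k$. Linear dependence and coordinates of the operators $[X]_k$ can thus be read from Gram matrices, without forming tensor powers. Start with the list $\{I\}$. For each listed $X$ and each $i$, append $\Pi_iX$ if $[\Pi_iX]_k$ is independent of the operators already obtained. After at most $p(h(k)+1)$ tests, the span contains $I$ and is invariant under all $[\Pi_i]_k$, so it equals $\mathfrak b_k$. A basis of $\mathfrak r_k$ is selected from the corresponding $[\Pi_iX]_k$. The rules \eqref{eq:rules} give products, adjoints and $\flat$ in coordinates.

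A $j\times j$ operator of class $k$ acts by left multiplication on $\mathfrak b_k^j$. For the trace inner product, this is a faithful unital $*$-representation of dimension at most $j(h(k)+1)$. Gaussian elimination in it computes inverses and decides nonnegativity. Hence \eqref{eq:ricflat} and each step in the proof of Theorem~\ref{thm:up}(ii) have polynomial cost.

Finally, \eqref{eq:value} is a sum of terms $\ip{\Psi s_k}{s_k}$ with $\Psi$ of class $k$. These are determined by the matrices $Y_k=\E[([X]_ks_k)s_k^\top]$, which satisfy
\[
Y_0=s_0s_0^\top,\qquad Y_{k+1}=\sum_{l,l'=0}^d(1\oplus X)_{l'l}\,E_k^lY_k(E_k^{l'})^\top .
\]

(ii) The proof of Theorem~\ref{thm:ric} applies with $\mathcal K_k$ in place of $\mathcal H_k$. So, with $\lambda$ as in \eqref{eq:lambda}, regular solvability of \eqref{eq:ricflat} is equivalent to uniform convexity on the admissible controls with $u_k\in\mathcal K_k^m$. In finite dimensions and for $\Sigma\ge0$, the inequality $I+\Sigma^{1/2}W\Sigma^{1/2}>0$ holds exactly when $I+W\Sigma$ is invertible and $\Sigma+\Sigma W\Sigma\ge0$. This is tested as in (i). In case (F), $\mathcal U_k\subset\mathcal K_k^m$, and the proof is complete.

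In case (G), $L^2(\sigma(\omega_k))=\bigoplus_{j\ge0}\mathcal W_j$. The Hermite space $\mathcal W_j$ is isometric to the symmetric tensors in $(\R^d)^{\otimes j}$, and $\E[\,\cdot\mid\theta_k^i]$ acts on it as $\Pi_i^{\otimes j}$ \citep[Chapter 4]{Jan}. Sorting by the last time at which the degree exceeds one gives
\[
\mathcal H_k=\mathcal K_k\oplus\bigoplus_{t<k,\ j\ge2}\mathcal H_t\otimes\mathcal W_j\otimes(\mathcal W_0\oplus\mathcal W_1)^{\otimes(k-1-t)} .
\]
The conditional expectations preserve each summand. The operator $D_k$ preserves the label $(t,j)$ if $t<k$, and annihilates that summand if $t=k$. Hence $\|u\|^2$ and $\ip{\mathcal Au}{u}$ split into the $\mathcal K$ part and a sum over labels.

Let $u$ be admissible with label $(t,j)$. Embed $\mathcal W_j$ in $(\R^d)^{\otimes(j-2)}\otimes\mathcal W_2$. Expand $u=\sum_\alpha f_\alpha\otimes u_\alpha$ in an orthonormal basis $(f_\alpha)$ of $\mathcal H_t\otimes(\R^d)^{\otimes(j-2)}$. Regard $u_\alpha$ as a control with label $(t,2)$ that does not depend on $\omega_0,\dots,\omega_{t-1}$. It is admissible, because a vector fixed by a tensor product $P'\otimes P''$ of projections is fixed by $I\otimes P''$. The states vanish up to time $t$, and the later operators $D_k$ do not act on the factor $f_\alpha$. Therefore
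\[
\|u\|^2=\sum_\alpha\|u_\alpha\|^2,\qquad\ip{\mathcal Au}{u}=\sum_\alpha\ip{\mathcal Au_\alpha}{u_\alpha}.
\]
So it suffices to test controls of degree at most two in each $\omega_k$. Append an orthonormal basis of $\mathcal W_2$ to the noise, with zero coefficients. These controls are then the admissible elements of the new spaces $\mathcal K$. The new projections are $\Pi_i\oplus\Pi_i^{\otimes2}|_{\mathcal W_2}$, and their Hilbert function at $k$ is at most $h(2k)$. The preceding test applies.
\end{proof}

\section{Examples}

\begin{exa}[The noise term in the Riccati equation]\label{ex:1}
Take full information, $N=2$, $n=m=d=1$ and $\xi=\omega_0$. Let
\[
G_0=R_0=R_1=C_0^1=A_1=B_1=1,
\]
and let all other coefficients and data vanish. Then $y_1=\omega_0+u_1$ and $y_0=1+\E[\omega_0u_1]$. The minimum is attained at $u_0=0$, $u_1=-\omega_0/2$, and $V=1/4$. In agreement with this, \eqref{eq:full} gives $\Sigma_1=\Sigma_0=1$, \eqref{eq:phi} gives $\varphi_0=1$, and \eqref{eq:value} gives $1/4$.

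The assumptions of \citet{HMT} hold here. In their notation, their recursions give $H_1=H_2=0$, $\Sigma_1=1$, $\Sigma_0=0$ and $\varphi_0=1$. Their Theorem 4 therefore gives $1/2$.
\end{exa}

\begin{exa}[Two correlated signals]\label{ex:2}
Let $\omega_k\sim N(0,I_2)$ be independent, and let
\[
\theta_k^1=\omega_k^1,\qquad\theta_k^2=\gamma_k\omega_k^1+(1-\gamma_k^2)^{1/2}\omega_k^2,\qquad0<\gamma_k<1 .
\]
Take $N=T+1$, $n=m_1=m_2=1$, $\xi=G_0=A_k=C_k^1=1$, $B_T=(1,0)$, and
\[
R_k=\begin{pmatrix}1&-\beta\\-\beta&1\end{pmatrix},\qquad0<\beta<1 .
\]
All other coefficients and data vanish. For $J\subset\{0,\dots,T-1\}$, let $\gamma_J$ and $\theta_J^i$ denote products over $k\in J$. With $Z=\sum_J\theta_J^1$, we have $y_0=1+\ip{Z}{u_T^1}$. The stationarity conditions are $u_T^1-\beta P^1u_T^2=-y_0Z$ and $u_T^2=\beta P^2u_T^1$. Since $P^1P^2\theta_J^1=\gamma_J^2\theta_J^1$,
\[
u_T^1=-y_0\sum_J\frac{\theta_J^1}{1-\beta^2\gamma_J^2},\qquad
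2V=y_0=\Big(1+\sum_J\frac1{1-\beta^2\gamma_J^2}\Big)^{-1}.
\]
For $T=2$ and $\beta^2=\gamma_k^2=1/2$, the sum is $2+8/3+8/7$, so $V=21/286$.

Now let $T=2t$ and $\gamma_{k+t}=\gamma_k$ for $k<t$. Expanding the fractions gives
\[
u_T^1=-y_0\sum_{j\ge0}\beta^{2j}\prod_{k<T}(1+\gamma_k^{2j}\theta_k^1).
\]
By Lemma~\ref{l:rank} and the Vandermonde determinant, the order of a linear filter for $u^1$ is at least the number of distinct values of $\gamma_J$, $J\subset\{0,\dots,t-1\}$. For constant $\gamma_k$ this number is $t+1$, in accordance with $\kappa=1$. If $\gamma_0^2,\dots,\gamma_{t-1}^2$ are reciprocals of distinct primes, it is $2^t$. So the polynomial bound of Theorem~\ref{thm:up} fails when the matrices $\Pi_i$ may depend on time.
\end{exa}

\section{Conclusion}

For uniformly convex problems, the Riccati description of the discrete-time BSLQ problem extends to indefinite weights and to any number of partially informed controllers. Under Assumptions~\ref{a:2} and~\ref{a:3}, its size is governed by the Hilbert function of the semigroup generated by the regression matrices. The worst-case order of the optimal linear filters is $\Theta(N^\kappa)$, where $\kappa$ is the dimension of the Zariski closure of that semigroup. The lower bound concerns exact realization by linear filters. The smallest order needed for a nearly optimal control is not determined here.

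\begin{thebibliography}{99}
\bibitem[Cox et al.(2015)]{CLO} Cox, D., Little, J., O'Shea, D., 2015. \emph{Ideals, Varieties, and Algorithms}, 4th ed. Springer.
\bibitem[de Klerk et al.(2007)]{KPS} de Klerk, E., Pasechnik, D.V., Schrijver, A., 2007. Reduction of symmetric semidefinite programs using the regular $*$-representation. Math. Program. 109, 613--624.
\bibitem[Fliess(1974)]{Fli} Fliess, M., 1974. Matrices de Hankel. J. Math. Pures Appl. 53, 197--222.
\bibitem[Green(1980)]{Gre} Green, J.A., 1980. \emph{Polynomial Representations of $GL_n$}. Lecture Notes in Math. 830, Springer.
\bibitem[Hassibi et al.(1999)]{HSK} Hassibi, B., Sayed, A.H., Kailath, T., 1999. \emph{Indefinite-Quadratic Estimation and Control}. SIAM.
\bibitem[Hu et al.(2026)]{HMT} Hu, L., Meng, Q., Tang, M., 2026. Discrete time backward stochastic linear quadratic optimal control. arXiv:2604.10510.
\bibitem[Janson(1997)]{Jan} Janson, S., 1997. \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
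\bibitem[Li et al.(2025)]{LYY} Li, J., Yu, Z., Yue, W., 2025. Indefinite linear-quadratic optimal control problems of backward stochastic differential equations with partial information. arXiv:2507.14992.
\bibitem[Lim and Zhou(2001)]{LZ} Lim, A.E.B., Zhou, X.Y., 2001. Linear-quadratic control of backward stochastic differential equations. SIAM J. Control Optim. 40, 450--474.
\bibitem[Radner(1962)]{Rad} Radner, R., 1962. Team decision problems. Ann. Math. Statist. 33, 857--881.
\bibitem[Shi et al.(2020)]{ShWX} Shi, J., Wang, G., Xiong, J., 2020. Stochastic linear quadratic Stackelberg differential game with overlapping information. ESAIM Control Optim. Calc. Var. 26, 83.
\bibitem[Sun and Wang(2021)]{SW} Sun, J., Wang, H., 2021. Linear-quadratic optimal control for backward stochastic differential equations with random coefficients. ESAIM Control Optim. Calc. Var. 27.
\bibitem[Sun et al.(2022)]{SWeX} Sun, J., Wen, J., Xiong, J., 2022. General indefinite backward stochastic linear-quadratic optimal control problems. arXiv:2202.13667.
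\bibitem[Sun et al.(2021)]{SWuX} Sun, J., Wu, Z., Xiong, J., 2021. Indefinite backward stochastic linear-quadratic optimal control problems. arXiv:2104.04747.
\bibitem[Wang et al.(2020)]{WWY} Wang, G., Wang, W., Yan, Z., 2020. Linear quadratic control of backward stochastic differential equation with partial information. arXiv:2012.08032.
\bibitem[Wang et al.(2018)]{WXX} Wang, G., Xiao, H., Xiong, J., 2018. A kind of LQ non-zero sum differential game of backward stochastic differential equation with asymmetric information. Automatica 97, 346--352.
\bibitem[Witsenhausen(1975)]{Wit} Witsenhausen, H.S., 1975. On sequences of pairs of dependent random variables. SIAM J. Appl. Math. 28, 100--113.
\end{thebibliography}
\end{document}
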